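# The boundary between signal and noise in correlation matrices of data with linear latent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data made of $m$ linear latent features and noise, Fleig and Nemenman estimated where the noise part of the correlation spectrum ends and when the signal separates from it. Their estimates drop the signal–noise cross terms and replace the empirical variances by their mean. We remove both approximations, for $m$ ranging from one to a fixed fraction of the number of variables $N$. The noise bound is larger than estimated for every fixed $m$ and, at high signal-to-noise ratio, until $m$ reaches an explicit multiple of $\log N$. For $m\propto N$ we find the exact point at which the spectrum splits. Away from the phase boundaries we also find the limiting distribution of the noise bound. It is Weibull, Gumbel, Gaussian or Tracy–Widom, with a crossover between the last two at $m\sim N^{1/3}$. The proof includes a Tracy–Widom law for Gaussian sample correlation matrices with an arbitrary bounded population correlation matrix.

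*Introduction.* Recordings of many variables are usually standardized before their principal components are computed. One must then decide which eigenvalues of the correlation matrix reflect latent degrees of freedom. For $T$ observations of $N$ independent variables, the spectrum ends at the Marčenko–Pastur (MP) edge $(1+\sqrt q)^2$, where $q=N/T$ [1]. Latent features move this edge.

Fleig and Nemenman [2] studied the effect for $m$ random linear features at signal-to-noise ratio $s$. They estimated the upper noise bound, and the value of $s$ at which a gap opens, as

$$\lambda^{\rm FN}=\frac{(1+\sqrt q)^2}{1+s},\qquad s^{\rm FN}_{\rm split}=\frac{4\sqrt q}{(\sqrt{N/m}-\sqrt{1+q})^2}.\tag{1}$$

They neglected cross terms, divided all variables by a common expected standard deviation, and left the case $m\propto N$ open. Fleig [3] has since restored the cross terms in the density, still with a common normalization. Spectral splitting for other signals of extensive rank is studied in [4].

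On the rigorous side, bulk spectra of correlation matrices can be reduced to those of covariance matrices [5], and correlation eigenvalues have been used to count factors [6]. Transitions between extreme-value, Gaussian and Tracy–Widom edges are known for deformed Wigner matrices [7], covariance matrices with random populations [8], and elliptical data [9]. The mechanism behind our Weibull law comes from these works. The first noise eigenvalue of a covariance matrix with a slowly growing number of strong spikes follows the Tracy–Widom law [10]. For correlation matrices, we know of Tracy–Widom laws only for uncorrelated variables [11], although work on nonlinear data [12] may offer another route to our case $m\propto N$.

Here we treat the correlation matrix itself. We find the position of the noise bound over the whole range of $m$, and its fluctuations inside each phase. Proofs are in the appendices.

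*The model and its limits.* As in [2], the $T\times N$ data matrix is

$$\mathbf X=\mathbf U\mathbf V+\sigma\mathbf R .$$

The matrices $\mathbf U$ ($T\times m$), $\mathbf V$ ($m\times N$) and $\mathbf R$ have independent centered Gaussian entries of variances $\sigma_U^2$, $\sigma_V^2$ and $1$. The signal-to-noise ratio is $s=m\sigma_U^2\sigma_V^2/\sigma^2$. The correlation matrix $\mathbf c$ is the Gram matrix of the columns of $\mathbf X$, each scaled to unit length. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. We call $\lambda_{m+1}$ the *noise bound*: a threshold retains at most $m$ components exactly when it is at least $\lambda_{m+1}$.

We fix $s,q>0$, set $T=\lfloor N/q\rfloor$, and let $N\to\infty$ in one of three ways:

- *Intensive:* $m$ is fixed.
- *Intermediate:* $m\to\infty$, $m/N\to0$, and $2\log N/m\to h\in[0,\infty]$.
- *Extensive:* $m/N\to a$ and $m/T\to b$, with $0<a,b<1$.

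Every sequence with $m\le(1-\epsilon)\min(N,T)$ has a subsequence of one of these types.

*Eigenvalue density and the noise bound.* The signal strength of a single variable is $s\xi$, with $\xi\sim\chi^2_m/m$. After standardization its noise variance is $1/(1+s\xi)$. Weakly coupled variables therefore keep more noise than others, however large $T$ is.

In the intensive limit let $\xi\sim\chi_m^2/m$ and $x=0$. In the intermediate limit let $\xi=1$, and let $x\in[0,1]$ solve $x-1-\log x=h$. In both cases $x$ is the limit of the smallest of $N$ independent copies of $\chi^2_m/m$. Put $d_+=1/(1+sx)$ and

$$\psi(\alpha)=\alpha\Big(1+q\,\mathbb E\frac1{\alpha(1+s\xi)-1}\Big),\qquad \lambda_+=\inf_{\alpha>d_+}\psi(\alpha),\qquad p=\lim_{\alpha\downarrow d_+}\psi'(\alpha).\tag{2}$$

For the extensive limit, take $0<w<1-\sqrt{\max(a,b)}$ and write $v=1-w$ and $\theta=1/(sw)-1/v$. Define

$$\tau(w)=w\sqrt{\Big(\frac1a-\frac1{v^2}\Big)\Big(\frac1b-\frac1{v^2}\Big)}-\frac{w^2}{v^2},\qquad \Lambda(w)=\frac{s\,w(1+a\theta)(1+b\theta)}{a(1+s)}.\tag{3}$$

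**Theorem 1.** The following limits hold in probability.

(a) In the intensive and intermediate limits, $\lambda_{m+1}\to\lambda_+$ and $\lambda_m\to\infty$. In the intensive limit, the eigenvalue distribution tends to the generalized MP law with population $1/(1+s\xi)$. Its support ends at $\lambda_+$, and $\lambda_+>\max(1,\lambda^{\rm FN})$.

(b) In the extensive limit, $\tau$ is strictly concave with a positive maximum. Let $s_{\rm split}=1/\max\tau$. If $s\le s_{\rm split}$, then $\lambda_m-\lambda_{m+1}\to0$. If $s>s_{\rm split}$, then $\lambda_{m+1}\to\Lambda(w_-)$ and $\lambda_m\to\Lambda(w_+)>\Lambda(w_-)$, where $w_-<w_+$ are the two roots of $\tau(w)=1/s$.

For fixed $m$, a positive fraction of all eigenvalues thus lies above $\lambda^{\rm FN}$. The inverse moments of $\chi^2_m$ give

$$p=1-\frac{s_c^2}{s^2},\qquad s_c=m\sqrt{\frac q{(m-2)(m-4)}}\quad(m\ge5),$$

while $p=-\infty$ for $m\le4$. When $p\ge0$, the bound is $\lambda_+=1+qm/[s(m-2)]$.

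In the intermediate limit, let $\kappa=(1+s)/(1+sx)$. Then $p=1-q/(\kappa-1)^2$, and

$$\lambda_+=\begin{cases}\lambda^{\rm FN},&\kappa\le1+\sqrt q,\\[1mm] \dfrac{\kappa}{1+s}\Big(1+\dfrac q{\kappa-1}\Big)>\lambda^{\rm FN},&\kappa>1+\sqrt q.\end{cases}$$

For $s>\sqrt q$, the bound in (1) therefore becomes correct only at

$$m\sim\frac{2\log N}{x_c-1-\log x_c},\qquad x_c=\frac{s-\sqrt q}{s(1+\sqrt q)}.$$

For $s=1$ and $q=0.01$ this is about $106\log N$.

As $a,b\to0$ at fixed $q$, we have $s_{\rm split}\sim\sqrt{ab}$, one quarter of the estimate in (1). For the example $q=0.01$, $m/N=0.09$ of [2], $s_{\rm split}\approx0.023$, whereas (1) gives $0.074$.

*Fluctuations of the noise bound.* The sign of $p$ separates two phases. In the *extreme-value phase* $p>0$, the weakest-coupled variable sets the noise bound. In the *collective phase* $p<0$, all variables contribute, and $\psi$ has its minimum at a point $\alpha_0>d_+$.

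Let $\mathcal E$, $\mathcal Z$ and $\mathcal T$ be independent standard exponential, standard normal and real Tracy–Widom variables. The symbol $\lambda_*$ denotes a deterministic centering that depends on $N$.

**Theorem 2.** (a) Let $p>0$. Put $\beta=ps/(1+sx)^2$, and define $x_N$ by $\mathbb P(\chi^2_m/m\le x_N)=1/N$. In the intensive and intermediate limits, respectively,

$$\frac{\lambda_+-\lambda_{m+1}}{\beta x_N}\Rightarrow\mathcal E^{2/m},\qquad \frac{m(1-x)}{2\beta x_N}(\lambda_{m+1}-\lambda_*)\Rightarrow-\log\mathcal E .$$

The first is a Weibull law on the scale $x_N\asymp N^{-2/m}$, and the second is a Gumbel law.

(b) Let $p<0$. In the intensive limit, with $y=s\xi$ and $\phi(y)=1/[\alpha_0(1+y)-1]$,

$$\sqrt N(\lambda_{m+1}-\lambda_+)\Rightarrow \alpha_0q\Big[\operatorname{Var}\phi(y)+\frac{2q}m\big(\mathbb E\,y\phi'(y)\big)^2\Big]^{1/2}\mathcal Z .$$

In the intermediate limit there are random variables $(\mathcal Z_N,\mathcal T_N)\Rightarrow(\mathcal Z,\mathcal T)$ such that

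$$\frac{\lambda_{m+1}-\lambda_*}{\lambda^{\rm FN}}=\frac s{1+s}\sqrt{\frac{2(1+q)}{mN}}\;\mathcal Z_N+\frac{\sqrt q}{(1+\sqrt q)^{2/3}N^{2/3}}\;\mathcal T_N .\tag{4}$$

(c) In the extensive limit with $s>s_{\rm split}$, we have $N^{2/3}(\lambda_{m+1}-\lambda_*)\Rightarrow\gamma\mathcal T$ for a constant $\gamma>0$.

The two terms in (4) are comparable when $m\asymp N^{1/3}$. The main obstacle to proving (4) and (c) is that standardization perturbs the matrix by about $N^{-1/2}$ in norm, far more than the scale $N^{-2/3}$. The perturbation also depends on the matrix itself. We show that its effect cancels at a spectral edge, for any population.

For a symmetric matrix $M$ and sample size $n$, let

$$\psi_M(\alpha)=\alpha\Big(1+\frac1n\operatorname{tr}\frac M{\alpha-M}\Big).$$

Call $L=\psi_M(\alpha_*)$ a *regular edge* if $\psi_M'(\alpha_*)=0$, and both $|\psi_M''(\alpha_*)|$ and the distance from $\alpha_*$ to $\{0\}\cup\operatorname{spec}M$ are bounded below uniformly in $N$.

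**Theorem 3.** Take $T\asymp N$ independent samples from $\mathcal N(0,\Sigma)$, where $\Sigma$ is any correlation matrix of bounded norm. Let $\mathbf S$ and $\mathbf c$ be the sample covariance and correlation matrices, and let $L$ be a regular edge of $\Sigma$ with $n=T$. With probability tending to one, for all $j$,

$$|\lambda_j(\mathbf c)-\lambda_j(\mathbf S)|\le T^{-1/14}\big(|\lambda_j(\mathbf S)-L|+T^{-2/3}\big).$$

In particular, $\mathbf c$ obeys the Tracy–Widom law at $L$ with the same centering and scale as $\mathbf S$.

*Discussion.* With few latent features, standardization changes the noise spectrum at leading order. For fixed $m$, no signal strength brings the noise bound down to $1$, although (1) tends to zero as $s\to\infty$. Over realizations of the model, pure Tracy–Widom fluctuations appear only for $m\gg N^{1/3}$.

We have not found the fluctuations at $p=0$ or for $s\le s_{\rm split}$. For growing $m$, we give the centering $\lambda_*$ explicitly only to leading order. The proofs use Gaussian data and a fixed ratio $q>0$.

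## Appendix A: Largest eigenvalue for an arbitrary population

Throughout, $C$ denotes constants, and "whp" means with probability tending to one. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>n^\epsilon Y)\le n^{-k}$ for all $\epsilon,k>0$ and large $n$. We use standard Gaussian concentration and singular value bounds [13].

Let $Z$ be $n\times N$ with independent $\mathcal N(0,1/n)$ entries, where $n\asymp N$. Let $M$ be deterministic, symmetric and bounded in norm, and set $H=ZMZ^\top$. We use three published results.

**(F1)** [1, 14] Suppose $M\ge0$, $N/n\to q$, and the eigenvalue distribution of $M$ tends to $\nu$. Then that of $H$ tends to a law $\rho$, whose moments are the non-crossing terms of Wick's formula. Put $\psi_\nu(\alpha)=\alpha\big(1+q\int\frac{t}{\alpha-t}\,\nu(dt)\big)$. A point $z>0$ lies outside $\operatorname{supp}\rho$ exactly when $z=\psi_\nu(\alpha)$ for some $\alpha\notin\operatorname{supp}\nu$ with $\psi_\nu'(\alpha)>0$. In that case $\int(z-t)^{-1}\rho(dt)=1/\alpha$.

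**(F2)** [15] Suppose also that $\operatorname{supp}\nu\subset(0,\infty)$ and that all eigenvalues of $M$ approach $\operatorname{supp}\nu$ uniformly. For such $z$ and $\alpha$, whp the number of eigenvalues of $H$ above $z$ equals the number of eigenvalues of $M$ above $\alpha$, or $n$ if that is smaller.

**(F3)** [16] Let $L=\psi_M(\alpha_*)$ be a regular edge, where $M$ may be indefinite. The local law and the square-root behavior at $L$ give

$$\frac1n\operatorname{tr}(H-L-i\eta)^{-1}=-\frac1{\alpha_*}+O_\prec(\sqrt\eta),\qquad n^{-2/3}\le\eta\le1 .$$

If $\psi_M''(\alpha_*)>0$, the largest eigenvalue of $H$ in a small fixed neighborhood of $L$ is $L+(\alpha_*^4\psi_M''(\alpha_*)/2)^{1/3}n^{-2/3}\mathcal T_n$, with $\mathcal T_n\Rightarrow\mathcal T$. The mirror statement holds if $\psi_M''(\alpha_*)<0$.

When $\lambda_{\max}(M)>0$, define $L(M)=\min_{\alpha>\lambda_{\max}(M)}\psi_M(\alpha)$. On this half-line $\psi_M$ is convex, with $\psi_M'=1-n^{-1}\operatorname{tr}M^2(\alpha-M)^{-2}$. The function $L(M)$ is increasing and homogeneous of degree one.

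**Lemma 1.** Uniformly over nonzero $0\le M\le I$,
$$\|H\|=L(M)+O_P\big(\sqrt{\log n/n}\big).$$

No regularity is assumed. The general bounds of [17] give an error of about $n^{-1/4}$, which is too large for Theorem 2(a). The upper bound below is the comparison argument of Gordon [18].

*Proof.* We may take $M=\operatorname{diag}(t_i)$ with $\|M\|=1$. Let $f=\|ZM^{1/2}\|$, $\mu=\mathbb Ef\ge1/2$ and $L=L(M)$. Since $f-\mu=O_P(n^{-1/2})$, it suffices to estimate $\mu$.

For unit vectors $u,v$, put $w=M^{1/2}v$. Compare the process $\sqrt n\,u^\top Zw$ with $|w|\,g\cdot u+g'\cdot w$, where $g,g'$ are independent standard Gaussian vectors. The mean square increments of the second exceed those of the first by

$$(|w|-|w'|)^2+2(|w||w'|-w\cdot w')(1-u\cdot u')\ge0 .$$

For $\alpha>1$ we have $|w|^2+\sum(\alpha-t_i)v_i^2=\alpha$. By Cauchy–Schwarz, the second process is at most

$$\Big[\alpha\Big(|g|^2+\sum_i\frac{t_i\,g_i'^2}{\alpha-t_i}\Big)\Big]^{1/2}.$$

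The Sudakov–Fernique and Jensen inequalities give $\mu^2\le\psi_M(\alpha)$, and so $\mu^2\le L$.

For the lower bound, let $\rho$ be the law in (F1) built from the ratio $N/n$ and the spectrum of $M$. It is supported in $[0,L]$. The minimizer satisfies $1+n^{-1/2}\le\alpha_*\le C$. Hence $1/(Cn)\le\psi_M''\le2\sqrt n$ on $[\alpha_*,\alpha_*+1]$. Take $\alpha=\alpha_*+n^{-3}$ and $z=\psi_M(\alpha)$. Then

$$z-L\ge \frac{n^{-7}}C,\qquad\int\frac{\rho(dt)}{(z-t)^2}=\frac1{\alpha^2\psi_M'(\alpha)}\ge \frac{n^{5/2}}C .$$

The region $t\le L-1/n$ contributes at most $n^2$ to the integral. Therefore $\rho([L-1/n,L])\ge(z-L)^2\ge n^{-15}$ for large $n$.

All terms in Wick's formula for $\mathbb E\operatorname{tr}H^k$ are nonnegative. Keeping the non-crossing ones and using Gaussian concentration, we get

$$n^{-15}(L-1/n)^k\le\mathbb Ef^{2k}\le\mu^{2k}\,\mathbb Ee^{2k(f-\mu)/\mu}\le\mu^{2k}e^{8k^2/n}.$$

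Taking $k=\lceil\sqrt{n\log n}\rceil$ gives $\mu^2\ge L-C\sqrt{\log n/n}$. ∎

## Appendix B: Effect of standardization at a regular edge

**Lemma 2.** Let $L$ be a regular edge of $M$. Let $B_1,B_2,B_3$ be deterministic $N\times N$ matrices of bounded norm, where the columns $u_i$ of $B_3$ are unit vectors. Put

$$\delta_i=|Zu_i|^2-1,\qquad\delta=\operatorname{diag}(\delta_i),\qquad\Delta=ZB_1\delta B_2^\top Z^\top .$$

If $H'$ is symmetric and $\|H'-H-\Delta-\Delta^\top\|\prec1/n$, then whp, for all $j$,

$$|\lambda_j(H')-\lambda_j(H)|\le n^{-1/14}\big(|\lambda_j(H)-L|+n^{-2/3}\big).$$

The proof has three steps.

### 1. Resolvent bounds

For $n^{-2/3}\le\eta\le1$, let $G=(H-L-i\eta)^{-1}$ and $\mathcal G=Z^\top GZ$. We claim that, for bounded deterministic real vectors $u,u'$,

$$u^\top\mathcal Gu'=u^\top(M-\alpha_*)^{-1}u'+O_\prec(\sqrt\eta),\qquad|\mathcal Gu|\prec\eta^{-1/4}.\tag{B1}$$

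The second bound follows from the first, because $|\mathcal Gu|^2\le\|Z\|^2\operatorname{Im}(u^\top\mathcal Gu)/\eta$.

For the first, rotate so that $M=\operatorname{diag}(t_i)$. Since $\|G\|\le1/\eta$, it suffices to treat $\eta\le n^{-\epsilon}$ for each $\epsilon>0$. Let $z_i$ be the columns of $Z$, and let superscripts denote removal of columns. The Sherman–Morrison formula gives, for $i\ne j$,

$$\mathcal G_{ii}=\frac{z_i^\top G^{(i)}z_i}{1+t_iz_i^\top G^{(i)}z_i},\qquad \mathcal G_{ij}=\frac{z_i^\top G^{(ij)}z_j}{(1+t_iz_i^\top G^{(i)}z_i)(1+t_jz_j^\top G^{(ij)}z_j)}.$$

Removing a column changes $n^{-1}\operatorname{tr}G$ by at most $1/(n\eta)\le\sqrt\eta$. We now use (F3), the identity $\|G\|_{\rm HS}^2=\operatorname{Im}\operatorname{tr}G/\eta$, and concentration of Gaussian quadratic forms. They show that the quadratic forms above equal $-1/\alpha_*+O_\prec(\sqrt\eta)$, and that the bilinear form is $O_\prec(\sqrt\eta)$. Regularity keeps the denominators away from zero. This proves (B1) for coordinate vectors.

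Multiplying the columns of $Z$ by independent signs $\varepsilon_i$ preserves both $H$ and the law of $Z$, and multiplies $\mathcal G_{ij}$ by $\varepsilon_i\varepsilon_j$. Khintchine's inequality for quadratic forms in signs then bounds the off-diagonal part of $u^\top\mathcal Gu'$ by $O_\prec(\sqrt\eta)$. This proves (B1).

### 2. Cancellation among the empirical variances

Take two scales $\eta_1,\eta_2$, with resolvents $G_1,G_2$. Put $P=B_1^\top(\operatorname{Im}\mathcal G_1)B_1$ and $Q=B_2^\top(\operatorname{Im}\mathcal G_2)B_2$. Then

$$Y:=(\operatorname{Im}G_1)^{1/2}\Delta(\operatorname{Im}G_2)^{1/2}\quad\text{satisfies}\quad\|Y\|_{\rm HS}^2=\sum_{i,j}\delta_i\delta_jP_{ij}Q_{ij}.$$

Let $\partial_i$ be the derivative at $t=0$ along $Z\mapsto Z(I+tu_iu_i^\top)$. Gaussian integration by parts in the vector $Zu_i$ gives $\mathbb E\,\delta_iF=n^{-1}\mathbb E\,\partial_iF$. Hence

$$\mathbb E\|Y\|_{\rm HS}^2=\frac1n\mathbb E\sum_{i,j}(\partial_i\delta_j)P_{ij}Q_{ij}+\frac1n\mathbb E\sum_{i,j}\delta_j\,\partial_i(P_{ij}Q_{ij}).\tag{B2}$$

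We have $\partial_i\delta_j=2(u_i\cdot u_j)(Zu_i\cdot Zu_j)$, so $\sum_{i,j}|\partial_i\delta_j|\prec n$ by Cauchy–Schwarz. The main term in (B1) is real, so $P_{ij}Q_{ij}\prec\sqrt{\eta_1\eta_2}$. This bounds the first sum.

For the second sum, differentiation gives

$$\partial_i\mathcal G=(I-\mathcal GM)u_iu_i^\top\mathcal G+\mathcal Gu_iu_i^\top(I-M\mathcal G).$$

Multiply on the left by $(B_1e_i)^\top$. By (B1), each term becomes a scalar $O_\prec(1)$ times a row vector of norm $O_\prec(\eta^{-1/4})$. Thus the $i$th rows of $P$ and $\partial_iP$ have norm $O_\prec(\eta_1^{-1/4})$. The same holds for $Q$ and $\partial_iQ$ with $\eta_2$. Also $\delta_j\prec n^{-1/2}$.

All these quantities have polynomially bounded moments, so the bounds pass to expectations. For every $\epsilon>0$, (B2) yields

$$\mathbb E\|Y\|^2\le n^\epsilon\big[(\eta_1\eta_2)^{1/2}+n^{-1/2}(\eta_1\eta_2)^{-1/4}\big].$$

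We use this when $\eta_1\eta_2\le n^{-1/2}$. Otherwise we use $\|Y\|^2\le\|\Delta\|^2/(\eta_1\eta_2)\prec n^{-1/2}$. Since $\eta_1\eta_2\ge n^{-4/3}$, in both cases

$$\mathbb E\|Y\|^2\le Cn^{-1/6+\epsilon}.\tag{B3}$$

### 3. Displacement of the eigenvalues

Let $W=[(H-L)^2+n^{-4/3}]^{1/2}$. On the event $\|H\|\le C$ we have $W^{-1}\le C\sum_\eta\operatorname{Im}G$, where the sum runs over dyadic $\eta\in[n^{-2/3},1]$. Therefore

$$\|W^{-1/2}\Delta W^{-1/2}\|^2\le C\sum_{\eta_1,\eta_2}\|Y\|^2 .$$

By (B3) and Markov's inequality, $\|W^{-1/2}\Delta W^{-1/2}\|\le n^{-1/13}$ whp. Since $W\ge n^{-2/3}$, the remainder in $H'$ is absorbed, and whp

$$H-n^{-1/14}W\le H'\le H+n^{-1/14}W .$$

Both outer matrices are increasing functions of $H$. The min–max principle now proves Lemma 2. ∎

*Proof of Theorem 3.* Write $\mathbf S=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$, and take $M=\Sigma$ and $B_3=\Sigma^{1/2}$. The diagonal of $\mathbf S$ is $I+\delta$. The nonzero eigenvalues of $\mathbf S$ are those of $H$, and the nonzero eigenvalues of $\mathbf c$ are those of

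$$H'=Z\Sigma^{1/2}(I+\delta)^{-1}\Sigma^{1/2}Z^\top .$$

Apply Lemma 2 with $B_1=\Sigma^{1/2}$ and $B_2=-\Sigma^{1/2}/2$, and then (F3). ∎

## Appendix C: The intensive and intermediate limits

### 1. Separating signal from noise

Rescale so that $\mathbf X=\sqrt{s/m}\,UV+R$ with standard Gaussian matrices, and put $n=T-m$. Given $U$, the columns of $\mathbf X$ are independent with covariance $I+(s/m)UU^\top$. A rotation of the sample space leaves $\mathbf c$ unchanged. We may therefore take the columns to be

$$(\Theta^{1/2}g_i,\;r_i),\qquad\Theta=I+\frac smU^\top U,$$

where $g_i\in\mathbb R^m$ and $r_i\in\mathbb R^n$ are standard Gaussian vectors, independent of each other and of $U$. Let hats denote unit vectors, and define

$$\xi_i=\frac{|g_i|^2}m,\qquad y_i=\frac{g_i^\top\Theta g_i}{|r_i|^2}=\xi_i\,\frac{s|U\hat g_i|^2+m}{|r_i|^2},\qquad D=\operatorname{diag}\frac1{1+y_i}.\tag{C1}$$

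Let $A$ be the first $m$ rows of the data after the columns are normalized, and let $\hat R$ have columns $\hat r_i$. Then

$$\mathbf c=A^\top A+D^{1/2}\hat R^\top\hat RD^{1/2}.\tag{C2}$$

The matrix $\hat R$ is independent of $U$, the $g_i$ and the lengths $|r_i|$. Giving its columns fresh independent lengths, we can write

$$\hat R=Z(I+\delta)^{-1/2},\qquad\delta_i=|Ze_i|^2-1,$$

where $Z$ is Gaussian as in Appendix A and independent of those variables.

Let $\Gamma$ have columns $g_i$. Let $\Omega$ be the event that $\|\Gamma\|^2\le CN$, all $|r_i|^2\asymp N$, and all eigenvalues of $\Theta$ and $AA^\top$ are $\asymp N/m$. This event holds whp. Only the lower bound on $AA^\top$ needs comment. Columns with $\xi_i\le2$ have squared length at most $CN$. Moreover, $\sum_{\xi_i\le2}g_ig_i^\top\ge(N/C)I$ whp, by subgaussian covariance estimation with $m=o(N)$. These two facts give the bound. In particular $\lambda_m\ge N/(Cm)$, while $\lambda_{m+1}\le\|\hat R\|^2\le C$ whp.

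On $\Omega$, for bounded $\lambda\ge0$, define

$$M_\lambda=D-D^{1/2}A^\top(AA^\top-\lambda)^{-1}AD^{1/2},\qquad F(\lambda)=\lambda_{\max}(\hat RM_\lambda\hat R^\top).$$

For $\lambda>0$ we have $M_\lambda=\lambda D^{1/2}(\lambda-A^\top A)^{-1}D^{1/2}$. Count the negative eigenvalues of

$$\begin{pmatrix}\lambda-A^\top A&D^{1/2}\hat R^\top\\ \hat RD^{1/2}&I\end{pmatrix}$$

using each of its two Schur complements. The number of eigenvalues of $\mathbf c$ above $\lambda$ is then $m$ plus the number of eigenvalues of $\hat RM_\lambda\hat R^\top$ above $\lambda$. Thus $\lambda_{m+1}\le\lambda$ exactly when $F(\lambda)\le\lambda$. Since $\|\partial_\lambda M_\lambda\|\le Cm/N$, whp

$$F(\lambda_{m+1})=\lambda_{m+1},\qquad|F(\lambda)-F(\lambda')|\le\frac{Cm}N|\lambda-\lambda'|.\tag{C3}$$

### 2. Position of the noise bound

Put $\epsilon_N=\sqrt{\log N/N}+m/N$. By (C3), the bound $\|\delta\|=O_P(\sqrt{\log N/N})$ and Lemma 1,

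$$\lambda_{m+1}=L(M_0)+O_P(\epsilon_N).$$

Here $M_0=D^{1/2}\Pi D^{1/2}\le D$, where $\Pi$ projects onto $\ker A$. The columns of $A$ have norm at most one, so $\Pi_{ii}\ge1-Cm/N$. Since $t\mapsto t/(\alpha-t)$ is convex, replacing $M_0$ by its diagonal cannot increase $L$. Therefore

$$(1-Cm/N)L(D)\le L(M_0)\le L(D).$$

Let $D_0=\operatorname{diag}\,(1+s\xi_i)^{-1}$. By (C1), the entries of $D$ and $D_0$ agree uniformly up to a factor $1+O_P(\epsilon_N)$. We conclude that

$$\lambda_{m+1}=L(D_0)+O_P(\epsilon_N).\tag{C4}$$

*Proof of Theorem 1(a).* We have $\xi_{\min}:=\min_i\xi_i\to x$. This is immediate for fixed $m$. For $m\to\infty$ it follows from Cramér's estimate $\log\mathbb P(\xi_i\le t)\sim-\frac m2(t-1-\log t)$, valid for $0<t<1$.

Hence $\|D_0\|\to d_+$. By the law of large numbers and convexity, $\psi_{D_0}\to\psi$ locally uniformly on $(d_+,\infty)$. Also $\psi_{D_0}(\alpha)\ge\alpha$, and $\psi_{D_0}'\le1$ gives $\psi_{D_0}(\alpha)\ge\psi_{D_0}(\alpha+\epsilon)-\epsilon$. These bounds control both ends of the half-line, so $L(D_0)\to\lambda_+$. By (C4), $\lambda_{m+1}\to\lambda_+$.

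For fixed $m$, the limiting density follows from (C2) and (F1), because $A^\top A$ has rank $m$. By (F1), the unbounded interval to the right of its support is $(\lambda_+,\infty)$. The infimum in (2) is attained at some $\alpha\ge1$. There $\psi(\alpha)>\alpha\ge1$, and strict Jensen's inequality gives

$$\psi(\alpha)>\alpha\Big(1+\frac q{\alpha(1+s)-1}\Big)\ge\lambda^{\rm FN}.\qquad∎$$

### 3. Extreme-value phase

*Proof of Theorem 2(a).* Since $p>0$, we have $x<1$ and $5\le m\le C\log N$. The bound $\mathbb P(\xi_i\le t)\le(et)^{m/2}$ gives $x_N/m\ge N^{-2/5}/C$. The error in (C4) is therefore $o_P(x_N/m)$.

The density of $\frac m2\log(\xi_i/x_N)$ at $u$ is proportional to

$$\exp\big[u-\tfrac m2x_N(e^{2u/m}-1)\big].$$

This is at most $e^{(1-x_N)u}$ and tends to $e^{(1-x)u}$. Dominated convergence gives $N\,\mathbb P(\xi_i\le x_Ne^{2u/m})\to e^{(1-x)u}$. Hence

$$(\xi_{\min}/x_N)^{m(1-x)/2}\Rightarrow\mathcal E.\tag{C5}$$

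Fix $K\ge1$ and work on the event $|\log(\xi_{\min}/x_N)|\le K/m$. Its limiting probability tends to one as $K\to\infty$. Let $\psi^\circ$ be $\psi_{D_0}$ with the terms $\xi_i<x_Ne^{2K/m}$ removed. There are $O_P(1)$ such terms.

Write $\alpha_t=1/(1+st)$, and let $t\to x$ be a deterministic sequence with $0\le t\le x_Ne^{K/m}$. The retained terms of the trace at $\alpha_t$ are

$$\zeta_i=\frac{1+st}{s(\xi_i-t)}\le\frac{Cm}{\xi_i}.$$

Set $\zeta_i=0$ for removed terms. The variables $\zeta_i^2$ are uniformly integrable. For fixed $m\ge5$, this follows from $\mathbb E\xi_i^{-2}<\infty$. For $m\to\infty$, they are bounded when $\xi_i\ge(1+x)/2$, and the remaining contribution to their mean is at most $Cm^2e^{-m/C}$. It follows that

$$(\psi^\circ)'(\alpha_t)=1-\frac1n\sum_i\zeta_i^2\to p,\qquad\operatorname{Var}\psi^\circ(\alpha_t)=O(1/N).$$

By monotonicity, the first limit is uniform between any two such sequences $t$.

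Since $p>0$ and $\psi^\circ$ is convex, $\psi^\circ$ is increasing to the right of $\|D_0\|$. Thus

$$\psi^\circ(\|D_0\|)\le L(D_0)\le\psi_{D_0}(\|D_0\|+N^{-1/2})\le\psi^\circ(\|D_0\|)+O_P(N^{-1/2}).$$

Using $\|D_0\|=\alpha_{\xi_{\min}}$, the mean value theorem and (C4), we obtain

$$\lambda_{m+1}=\mathbb E\psi^\circ(\alpha_{x_N})-\beta(\xi_{\min}-x_N)+o_P(x_N/m).$$

Changing $K$ changes the expectation by $O(m/(Nx_N))=O(N^{-3/5})$. We may therefore define $\lambda_*$ as its value at $K=1$. Letting $K\to\infty$ and using (C5) gives the Gumbel law.

For fixed $m$, expand at $t=0$ instead. The removed terms contribute $O_P(1/(Nx_N))$, so $\psi^\circ(1)=\lambda_++O_P(N^{-1/2})$. Then $\lambda_{m+1}=\lambda_+-\beta\xi_{\min}+o_P(x_N)$, and (C5) gives the Weibull law. ∎

### 4. Collective phase

*Proof of Theorem 2(b).* Let $\lambda^\circ$ be a median of $\lambda_{m+1}$, and put $M=M_{\lambda^\circ}\le D$. Add to $\Omega$ the condition $\|D\|\le(d_++\alpha_0)/2$, which holds whp. We take $\alpha$ in a small fixed neighborhood of $\alpha_0$.

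*Contribution of the signal.* The determinant lemma gives

$$\det(\alpha-M)=\det(\alpha-D)\,\frac{\det\big(A\frac\alpha{\alpha-D}A^\top-\lambda^\circ\big)}{\det(AA^\top-\lambda^\circ)}.$$

Taking the logarithmic derivative in $\alpha$, we get

$$\psi_M=\psi_D-\frac{\alpha^2}nJ,\qquad J=\operatorname{tr}\Big[\Big(A\frac\alpha{\alpha-D}A^\top-\lambda^\circ\Big)^{-1}A\frac D{(\alpha-D)^2}A^\top\Big].$$

On $\Omega$, $J$ and its first two derivatives are $O(m)$. Thus $\psi_M\to\psi$ together with two derivatives. Whp $L(M)$ is a regular edge, with minimizer $\alpha_*\to\alpha_0$.

Next we show that $J$ is nearly deterministic. All Lipschitz constants here refer to Hilbert–Schmidt norms and to pairs of points in $\Omega$.

The map $U\mapsto\Theta^{1/2}$ is $Cm^{-1/2}$-Lipschitz. The matrix with columns $(\Theta^{1/2}g_i,r_i)$ is therefore $C\sqrt{N/m}$-Lipschitz in the Gaussian variables. Its columns have length at least $\sqrt N/C$, so $A$ and $D$ are $Cm^{-1/2}$-Lipschitz.

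Written in terms of $\sqrt{m/N}A$, the two $m\times m$ factors in $J$ are bounded and $C$-Lipschitz in $(A,D)$. Taking the trace costs a factor $\sqrt m$. Hence $J$ is $C$-Lipschitz in the Gaussian variables on $\Omega$. By Lipschitz extension and Gaussian concentration, $J$ equals a deterministic number plus $O_P(1)$. The same argument applies to $\partial_\alpha J$.

*Contribution of the variances.* Let $\alpha\to\alpha_0$ be deterministic. On $\Omega$,

$$\psi_D(\alpha)=\alpha+\frac\alpha n\sum_i\phi_\alpha(y_i),\qquad\phi_\alpha(y)=\frac1{\alpha(1+y)-1}.$$

Modify $\phi_\alpha$ outside the range allowed by $\Omega$, so that it and its first two derivatives are bounded.

By (C1), $y_i=y_i^0(1+\varepsilon_i)$ with $y_i^0=\xi_i(sT+m)/n$. Given $U$, the $\varepsilon_i$ are independent and identically distributed, and independent of the $\xi_i$. They satisfy $\mathbb E\varepsilon_i^2=O(1/N)$ and

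$$\mathbb E[\varepsilon_i\mid U]=\frac{sT}{sT+m}\Big(\frac{\|U\|_{\rm HS}^2}{mT}-1\Big)+O_P(1/N).$$

Taylor's formula and Chebyshev's inequality, conditionally on $U$, give

$$\frac1N\sum_i\phi_\alpha(y_i)=\frac1N\sum_i\phi_\alpha(y_i^0)+\mathbb E\big[y_1^0\phi_\alpha'(y_1^0)\big]\,\mathbb E[\varepsilon_1\mid U]+O_P(1/N).$$

The two main terms are independent. Both are asymptotically normal by Lyapunov's theorem, since $\sqrt m(\xi_i-1)$ has bounded moments. Together with the estimate on $J$, this yields a deterministic $\ell$ such that

$$\psi_M(\alpha)=\ell+\sqrt{\frac{\mathsf v}{mN}}\,\mathcal Z_N+O_P(1/N),\qquad\mathcal Z_N\Rightarrow\mathcal Z,\tag{C6}$$

where

$$\mathsf v=\alpha_0^2q^2\lim\Big[m\operatorname{Var}\phi_\alpha(y_1^0)+2q\big(\mathbb E\,y_1^0\phi_\alpha'(y_1^0)\big)^2\Big].$$

The same argument places $\psi_M'(\alpha)$ within $O_P(N^{-1/2})$ of a deterministic number. Choose $\alpha$ to be a median of $\alpha_*$ conditional on $\Omega$. Then zero is a conditional median of $\psi_M'(\alpha)$, so $\psi_M'(\alpha)=O_P(N^{-1/2})$. Since $\psi_M''$ is bounded below,

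$$L(M)=\psi_M(\alpha)+O_P(1/N).$$

For fixed $m$ we may take $\alpha=\alpha_0$ and $\ell=\lambda_+$, because $J$ and $\partial_\alpha J$ are bounded.

*Contribution of the noise directions.* We have $ZMZ^\top\le ZDZ^\top$. By Lemma 1, the largest eigenvalue of $ZMZ^\top$ is at most $L(M)+o_P(1)$, so it is the eigenvalue described in (F3).

Condition on $U$, the $g_i$ and the $|r_i|$. Apply (F3), and apply Lemma 2 to $H'=\hat RM\hat R^\top$ with $B_1=B_3=I$ and $B_2=-M/2$. This gives

$$F(\lambda^\circ)=L(M)+\big(\alpha_0^4\psi''(\alpha_0)/2\big)^{1/3}T^{-2/3}\,\mathcal T_N .\tag{C7}$$

The conditional law of $\mathcal T_N$ converges in probability to that of $\mathcal T$. Hence $(\mathcal Z_N,\mathcal T_N)\Rightarrow(\mathcal Z,\mathcal T)$.

Let $\varsigma=(mN)^{-1/2}+N^{-2/3}$. By (C3), whp

$$F(\lambda^\circ)-\lambda^\circ=\big(1+O(m/N)\big)(\lambda_{m+1}-\lambda^\circ).$$

We know that $F(\lambda^\circ)=\ell+O_P(\varsigma)$ and that $\lambda^\circ$ is a median of $\lambda_{m+1}$. Therefore $\ell-\lambda^\circ=O(\varsigma)$, and so $\lambda_{m+1}=F(\lambda^\circ)+o_P(\varsigma)$. Set $\lambda_*=\ell$ and absorb the errors into the larger of the two random terms.

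For fixed $m$, the Gaussian term in (C6) dominates and has the stated variance. For $m\to\infty$,

$$\alpha_0=\frac{1+\sqrt q}{1+s},\qquad\phi_{\alpha_0}'(s)=-\frac{\alpha_0}q,\qquad\psi''(\alpha_0)=\frac{2(1+s)}{\sqrt q}.$$

Thus $\mathsf v=2(1+q)s^2\alpha_0^4$, and (C6) and (C7) give (4). ∎

## Appendix D: The extensive limit

### 1. The splitting point

*Proof of Theorem 1(b).* Let $\varphi(w)$ be the square root in (3). It is the geometric mean of two positive, concave, decreasing functions, so it is concave and decreasing. Then $(w\varphi)''=w\varphi''+2\varphi'<0$. Since $w^2/(1-w)^2$ is convex, $\tau$ is strictly concave. Moreover, $\tau(0)=0$, $\tau'(0)>0$, and $\tau<0$ at the right endpoint. Its maximum is therefore positive and interior.

Since $m\asymp N$, all diagonal entries of $\mathbf X^\top\mathbf X/[T(1+s)]$ tend to one uniformly. This matrix thus has the same limiting eigenvalues as $\mathbf c$. Given $V$, it is a Gaussian sample covariance matrix with population

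$$\Sigma_0=\frac{I+(s/m)V^\top V}{1+s}.$$

Multiply by $a(1+s)/s$. The limiting population law $\nu$ then has mass $1-a$ at $a/s$. Its remaining mass is an MP law of ratio $a$, shifted by $a/s$. Exactly $m$ population eigenvalues lie in the upper part, and there are no outliers.

The gap between the two parts is parametrized increasingly by

$$\alpha=\frac as+w-\frac{aw}{1-w}=w(1+a\theta),\qquad0<w<1-\sqrt a .$$

By (F1) applied to $V^\top V/N$, we have $\int(\alpha-t)^{-1}\nu(dt)=1/w$. Hence $\int t(\alpha-t)^{-1}\nu(dt)=a\theta$, and

$$\psi_\nu(\alpha)=w(1+a\theta)(1+b\theta).$$

Undoing the scaling gives $\Lambda(w)$. Since $(w\theta)'=-1/v^2$,

$$\frac{d\psi_\nu}{dw}=\Big(1-\frac a{v^2}\Big)\Big(1-\frac b{v^2}\Big)-ab\Big(\frac1{sw}+\frac w{v^2}\Big)^2 .\tag{D1}$$

This is positive exactly when $v^2>b$ and $\tau(w)>1/s$.

If $s>s_{\rm split}$, it is positive on $(w_-,w_+)$. By (F1) and (F2), the image of this interval is a gap with exactly $m$ eigenvalues above it whp. Both endpoints belong to the limiting support, because the derivative of the Stieltjes transform diverges there. This gives the limits of $\lambda_{m+1}$ and $\lambda_m$.

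If $s\le s_{\rm split}$, (D1) is nowhere positive. By (F1) and (F2), the limiting law then has no gap with a fraction $a$ of the $N$ eigenvalues above it. The corresponding quantile is unique, and both $\lambda_m$ and $\lambda_{m+1}$ converge to it. ∎

### 2. Fluctuations

*Proof of Theorem 2(c).* Let $\Sigma$ be $\Sigma_0$ normalized to unit diagonal. It is the population correlation matrix given $V$, and $\|\Sigma-\Sigma_0\|\to0$.

Since $\tau'(w_-)>0$, the zero of (D1) at $w_-$ is simple. Whp $\psi_\Sigma$ therefore has a nondegenerate local minimum, which gives a regular edge $L\to\Lambda(w_-)$. Theorem 1(b) identifies $\lambda_{m+1}$ as the largest eigenvalue near this edge. Theorem 3 and (F3), conditionally on $V$, give $N^{2/3}(\lambda_{m+1}-L)\Rightarrow\gamma\mathcal T$ for a constant $\gamma>0$.

It remains to replace $L$ by a deterministic number. On the event $\|V\|\le C\sqrt N$, the map $V\mapsto\Sigma$ is $CN^{-1/2}$-Lipschitz in Hilbert–Schmidt norm. Restrict also to the event that $\operatorname{spec}\Sigma$ stays away from the limiting minimizer. For $\alpha$ near that minimizer, $\psi_\Sigma(\alpha)$ and $\psi'_\Sigma(\alpha)$ are then $C/N$-Lipschitz in $V$. Gaussian concentration and the median argument of Appendix C.4 give $L=\lambda_*+O_P(1/N)$. ∎
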